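# The Limits of Input Certification: Robustness versus Privacy in One-Shot Mean Estimation with Colluding Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation systems defend against malicious clients by checking a predicate on each message, usually a norm bound. With $t$ of $n$ clients malicious, a norm bound leaves squared error of order $t^2/n^2$, even for product distributions on $\{\pm1/\sqrt d\}^d$. When $t/n$ is a small constant and $n$ is large, a private trusted curator does better by a factor of $d$.

We show that one-shot protocols can recover only a polylogarithmic part of this gap, whatever their predicate, encoding, decoder or trusted setup. Suppose a protocol is $(\varepsilon,\delta)$-differentially private against the output party colluding with $t$ clients, where $t\ge C\log(nd)$, $\varepsilon=O(\log nd)$ and $\delta\le c/(n\sqrt d)$. Then its error is $\Omega(t^2/(n^2\log^2 nd))$. For efficient protocols, computational privacy suffices. An inefficient protocol using one certified sum matches the bound up to a constant when $t\le n/50$, $d\ge\ln^2n$ and $n$ is polynomially large.

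The proof is a black-box tracing attack. If $t=\Theta(n)$, $d$ is at least polylogarithmic and the error is $\tilde O(1/d)$, then for suitable independent inputs $\tilde O(1+n/d)$ colluders can trace $\tilde\Omega(d)$ honest clients.

## 1 Introduction

*Distributed mean estimation* (DME) asks an output party to estimate the mean of vectors held by $n$ clients. Secure aggregation hides the individual vectors, and with them any sign that a vector is malicious. Prio [12] addresses this with *input certification*: a message enters the sum only if it provably satisfies a public predicate. The usual predicate is a norm bound [23]. Other systems allow general predicates, possibly tuned on a small clean dataset [26].

Bangalore, Cheu and Venkitasubramaniam [4] combine certification with differential privacy (DP). Their *wrapped protocols* consist of a local randomizer $\mathsf{PRE}$, a predicate $P$, and a decoder $\mathsf{POST}$ that sees the certified sum. Each client speaks once. For data in the unit ball and large $n$, their protocol has squared error $O(t^2/n^2)$ against $t$ malicious clients. They also prove a lower bound, which is restricted to linear decoders with small bias.

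Error $t^2/n^2$ is unavoidable on arbitrary data, but robust statistics does far better on typical data [14, 21]. If the honest distribution has covariance at most $I/d$, a trusted curator privately achieves squared error $O(t/(nd))$ once $t=\tilde\Omega(d/\varepsilon)$ and $t/n$ is below a small constant [19]. Since the encoding and the predicate of a wrapped protocol are arbitrary, one may hope to approach this guarantee.

> *How much more robust than a norm bound can a private protocol be, if clients speak once and their messages are only aggregated?*

The question combines three requirements.

(a) *One shot.* Each client sends one message, and the output party decodes the aggregate.

(b) *Privacy under collusion.* The joint view of the output party and the malicious clients is DP.

(c) *Robustness beyond the norm bound.* On well-behaved data, the error is much smaller than $t^2/n^2$.

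### 1.1 Our Contributions

Throughout, $n,d\ge2$ and
$$\eta=t/n,\qquad k=\lceil 2\ln(nd)\rceil .$$
The letters $c,C$ denote positive absolute constants. *Error* is the worst-case mean-squared error over product distributions on $\{\pm1/\sqrt d\}^d$. Our lower bounds use only *poisoning*, in which malicious clients change their inputs and then follow the protocol. Our protocols withstand *manipulation*, in which they send arbitrary messages. Section 2 gives the definitions.

The main result limits every protocol that meets (a) and (b), with no restriction on message length.

**Theorem 1.1 (Lower bound).** *Let $t\ge6k$ and $\delta\le2^{-10}/(n\sqrt d)$. Every one-shot protocol that is $(\varepsilon,\delta)$-DP against $t$ colluders has error at least*
$$c\cdot\frac{t^2}{n^2}\cdot\frac1{k(k+\varepsilon)}$$
*under poisoning by $t$ clients. If the protocol runs in polynomial time and $\varepsilon\le\mathrm{poly}(n,d)$, privacy against polynomial-size circuits suffices.*

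Thus for $t=\Theta(n)$ and constant $\varepsilon$, reaching the curator's error $O(1/d)$ takes $\exp(\Omega(\sqrt d))$ clients. The logarithmic factor in the theorem is necessary.

**Theorem 1.2 (Matching protocol).** *Let $\varepsilon\in(0,1)$, $\delta\in(0,1/2)$, $1\le t\le n/50$ and $d\ge\ln^2n$. Suppose $n\ge C$ and $n^{0.9}\ge d\ln^2(2/\delta)/(\eta\varepsilon)^2$. There is a computationally inefficient wrapped protocol that is $(\varepsilon,\delta)$-DP against $n/2$ colluders and has error $O(t^2/(n^2\log^2n))$ under manipulation by $t$ clients.*

Where both theorems apply, the optimal error is $\Theta(t^2/(n^2\log^2n))$, and no one-shot protocol beats a single certified sum by more than a constant factor.

Theorem 1.1 comes from an explicit membership-inference attack. As a protocol becomes more robust, the attack needs fewer colluders and exposes more clients.

**Theorem 1.3 (Tracing).** *Let $t\ge6k$. Suppose a one-shot protocol has error at most $\nu$ under poisoning by $t$ clients, where $\eta^2/d\le\nu\le c\eta^2/k^4$. Then for some choice of product distributions, one per client, the output party and $O(k+k^4\nu n/\eta)$ colluders trace*
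$$\Omega\Big(\frac{\eta}{k^4\nu}\cdot\min\Big\{1,\frac{\eta}{\nu d}\Big\}\Big)$$
*honest clients in expectation, with false-positive probability at most $e^{-k^3}$. The attack makes polynomially many calls to the protocol's algorithms.*

For example, take $t=\Theta(n)$, $n=\tilde\Theta(d)$ and $\nu=\tilde O(1/d)$. A curator attains this accuracy privately. In any one-shot protocol that attains it, polylogarithmically many colluders trace an inverse-polylogarithmic fraction of all clients.

Finally, we examine two possible remedies: assuming that few of the malicious clients collude with the output party, and using trusted data as in [8, 26].

**Theorem 1.4 (Few colluders and trusted data).** *Let $m\le d$.*

1. *Let $\max\{6k,t/d\}\le s\le t$, $\varepsilon\le k$ and $\delta\le2^{-10}/(n\sqrt d)$. Every one-shot protocol with $m$ trusted samples that is $(\varepsilon,\delta)$-DP against $s$ colluders has error at least*
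$$c\cdot\min\Big\{\frac{st}{n^2k^4},\ \frac{\eta}{k^2\sqrt{md}}\Big\}$$
*under poisoning by $t$ clients. The second term is omitted when $m=0$. For polynomial-time protocols, computational privacy suffices.*
2. *Let $m\ge1$, $1\le t\le n/2$, $\varepsilon\in(0,1)$, $\delta\in(0,1/2)$ and $n\ge\max\{C,(d\ln(2/\delta)/(\eta\varepsilon))^4\}$. There is an inefficient wrapped protocol, whose output party holds $m$ trusted samples, that is $(\varepsilon,\delta)$-DP against $n/2$ colluders. Its error is $O(\min\{\eta^2,\eta/\sqrt{md}\})$ under manipulation by $t$ clients who do not see those samples.*

For $s=t$ the two parts agree up to logarithmic factors. We do not know whether part 1 is tight for $s\ll t$, or whether Theorem 1.2 can be made efficient.

**On the Scope of our Assumptions.** Some collusion is necessary for these lower bounds. Without it, every central mechanism can be realized by summation or shuffling [6]. The one-shot restriction is also necessary, since servers that run general secure computation on the clients' shares can emulate the curator. Our results do not apply to such systems or to protocols with several adaptive rounds.

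### 1.2 Our Techniques

#### 1.2.1 Replaying the Protocol

The coalition learns the aggregate of the honest messages. It can therefore recompute the output for any inputs of its own, as often as it likes. This is the residual-function attack from non-interactive secure computation [5, 18]. We show that these replays reveal individual honest inputs whenever the decoder is robust.

#### 1.2.2 Moving the Mean while Fixing the Moments

We move the honest mean along a random path. At the same time we adjust the poison so that all moments of degree at most $k$ stay constant. A robust decoder has to follow the mean, so it must respond to high-degree features of individual inputs.

We measure this response with a score that the coalition can estimate by replaying. The path is chosen so that its velocity is independent of its position. The honest messages then carry no information about the velocity, and hypercontractivity shows that a fresh sample has a tiny score. The true inputs must have a large total score.

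To reduce the number of colluders, we superimpose $K$ independent paths. The decoder's error is shared among $K$ directions, so it follows a typical path more precisely. Only the roughly $t/K$ clients who poison that path need to collude.

**Comparison with PRIME [4].** Its lower bound, of order $\eta^2d/(\varepsilon^2n)$, exploits the room that a predicate must leave for noise. It requires a linear decoder and decays as $1/n$ for fixed $\eta$. Theorem 1.1 covers every decoder, uses only honestly generated messages, and decays as $1/\log^2n$. Neither bound implies the other.

## 2 Security Definition

For $p\in[-1,1]^d$, let $\mathbf D_p$ be the product distribution on $\{\pm1\}^d$ with mean $p$. An input $x\in\{\pm1\}^d$ represents the unit vector $X=x/\sqrt d$, whose mean is $\mu=p/\sqrt d$.

**Definition 2.1 (One-shot protocol).** A setup samples strings $(r_0,\dots,r_n)$ from an arbitrary joint distribution, independently of the clients' inputs. These strings include all coins. Client $i$ sends $y_i=\mathsf{PRE}_i(x_i,r_i)$. The output party computes
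$$\hat p=\mathsf{POST}(r_0,\ y_1\oplus\dots\oplus y_n)\in[-1,1]^d,$$
where $\oplus$ is a commutative and associative operation with an identity.

In a protocol *with $m$ trusted samples*, the setup also receives $m$ independent samples from the honest distribution and may use them arbitrarily. Unless stated otherwise, $m=0$.

A wrapped protocol is the case where $\oplus$ is vector addition over a finite field and $y_i=P(Y_i)\cdot Y_i$ for $Y_i=\mathsf{PRE}(x_i)$. Multiset union gives the shuffle model. The union of labelled messages covers the local model and non-interactive secure computation with correlated keys.

**Definition 2.2 (Usefulness).** In a *poisoning attack*, a fixed set of at most $t$ clients follows the protocol on substitute inputs, drawn independently of the setup and the honest inputs. In a *manipulation attack* on a wrapped protocol, such a set submits arbitrary messages to the certified sum, without seeing the trusted samples. The *error* is the supremum of $\frac1d\mathbb E\|\hat p-p\|_2^2$ over all $p$ and all attacks, with honest inputs drawn independently from $\mathbf D_p$.

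**Definition 2.3 (Privacy).** The view of a coalition $\mathcal C\subseteq[n]$ is
$$\mathsf{VIEW}_{\mathcal C}=\Big(r_0,\ (r_i)_{i\in\mathcal C},\ \bigoplus_{i\notin\mathcal C}y_i\Big).$$
A protocol is *$(\varepsilon,\delta)$-DP against $s$ colluders* if
$$\mathbb P[\mathcal T(\mathsf{VIEW}_{\mathcal C})=1]\le e^\varepsilon\,\mathbb P[\mathcal T(\mathsf{VIEW}'_{\mathcal C})=1]+\delta$$
for all $|\mathcal C|\le s$, all values of the trusted samples, all tests $\mathcal T$, and all pairs of executions differing in one honest input. *Computational* DP restricts $\mathcal T$ to polynomial-size circuits.

**Definition 2.4 (Tracing).** A *tracing attack* specifies a coalition $\mathcal C$, means $p_0,\dots,p_n$, and tests $\mathcal T_i$ for $i\notin\mathcal C$. Inputs $x_i\sim\mathbf D_{p_i}$ are independent, and trusted samples come from $\mathbf D_{p_0}$. Let $x_i'\sim\mathbf D_{p_i}$ be a fresh sample. The attack *traces $L$ clients with false-positive probability $\phi$* if
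$$\sum_{i\notin\mathcal C}\mathbb P[\mathcal T_i(\mathsf{VIEW}_{\mathcal C},x_i)=1]\ge L
\quad\text{and}\quad
\mathbb P[\mathcal T_i(\mathsf{VIEW}_{\mathcal C},x_i')=1]\le\phi\ \text{ for all }i\notin\mathcal C.$$

## 3 Wrapped Protocols that Improve on the Norm Bound

### 3.1 Building Blocks: Certified Queries and Fourier Features

The first lemma limits a malicious client, up to a small error, to substituting its input or dropping out.

**Lemma 3.1.** *Let $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$. Let $\mathcal F$ be a finite family of functions $f(x)=\langle g_f,\Phi(x)\rangle$ on $\{\pm1\}^d$, where $\|\Phi(x)\|\le1$ and $\|g_f\|\le R$ in a Hilbert space. Put*
$$\zeta=\frac{CR}{\varepsilon\sqrt n}\sqrt{\ln(2/\delta)\ln(n|\mathcal F|/\delta)}.$$
*There is a wrapped protocol, $(\varepsilon,\delta)$-DP against $n/2$ colluders, whose answers $\hat f$ satisfy the following under every manipulation attack. For some set $V$ containing the honest clients and some inputs $x_i^*$ equal to $x_i$ for honest $i$,*
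$$\Big|\hat f-\frac1n\sum_{i\in V}f(x_i^*)\Big|\le\zeta\qquad\text{for all }f\in\mathcal F.$$

Fix a $1/2$-net of the unit sphere with at most $5^d$ points. Let $\mathcal F_\kappa$ consist of $\cos(j\langle u,X\rangle)$ and $\sin(j\langle u,X\rangle)$ for $u$ in the net and $j\in[\kappa]$. These functions are bounded, yet they react to the mean at rate $\kappa$.

**Lemma 3.2.** *Let $1\le\kappa\le\sqrt d/2$ be an integer. The family $\mathcal F_\kappa$ has a representation as in Lemma 3.1 with $R=e^\kappa$. Moreover, for all $p,p'$,*
$$\max_{f\in\mathcal F_\kappa}\big|\mathbb E_{\mathbf D_p}f-\mathbb E_{\mathbf D_{p'}}f\big|\ge\tfrac16\min\big\{1,\ \kappa\|p-p'\|_2/\sqrt d\big\}.$$

Both lemmas are proved in Appendix C.

### 3.2 Protocols and Guarantees

*Proof of Theorem 1.2.* Take $\kappa=\lfloor(\ln n)/50\rfloor$ and apply Lemma 3.1 to $\mathcal F_\kappa$. The output party returns a $\hat p$ minimizing $\max_f|\mathbb E_{\mathbf D_{\hat p}}f-\hat f|$.

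Since $R\le n^{0.02}$, the hypotheses give $\zeta^2=O(\eta^2n^{-0.06}\ln n)$, so $\zeta\le\eta$. They also give $n\eta^2\ge n^{0.1}d$. By Hoeffding's inequality, except with probability $n^{-3}$, the average of every $f$ over $n$ honest samples is within $\eta$ of its expectation. Replacing or deleting $t$ terms changes an average by at most $2\eta$.

On this event $|\hat f-\mathbb E_{\mathbf D_p}f|\le4\eta$ for all $f$. The expectations under $\hat p$ and $p$ therefore differ by at most $8\eta$. As $48\eta<1$, Lemma 3.2 yields $\|\hat p-p\|_2/\sqrt d\le48\eta/\kappa$. The error is at most $(48\eta/\kappa)^2+4n^{-3}$. □

*Proof of Theorem 1.4(2).* Apply Lemma 3.1 to $\langle u,X\rangle$ and $\langle u,X\rangle^2$, for $u$ in a $1/4$-net of size at most $9^d$. Use $\Phi(x)=(X,XX^\top)/\sqrt2$ and $R=\sqrt2$. The hypotheses give $\zeta\le\eta/d$.

Set $X_i^*=0$ for $i\notin V$. Let $\bar\mu$ and $\bar S$ be the averages of $X_i^*$ and $X_i^*X_i^{*\top}$ over all $n$ clients. The output party picks a vector $\tilde\mu$ and a symmetric matrix $\tilde S$ that agree with all answers to within $\zeta$. By the net property, $\|\tilde\mu-\bar\mu\|_2\le4\zeta$ and $\|\tilde S-\bar S\|_{\rm op}\le4\zeta$.

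If $\eta\sqrt{md}<1$, the estimate is $\tilde\mu$, with error $O(\eta^2)$. Otherwise let $J=\lfloor\eta\sqrt{md}\rfloor$ and let $W$ be the span of the top $J$ eigenvectors of $\tilde S$. The estimate uses the trusted sample mean on $W$ and $\tilde\mu$ on $W^\perp$. In both cases, clipping to the cube only reduces the error.

The space $W$ is independent of the trusted samples, so it contributes error at most $J/(md)$. For $W^\perp$, Hoeffding's inequality on the net shows that, except with probability $1/n$,
$$\bar S\preceq\mu\mu^\top+\tfrac2dI+S_{\rm bad},$$
where the malicious contribution $S_{\rm bad}\succeq0$ has trace at most $\eta$. The $(J+1)$-st eigenvalue of $\bar S$ is then at most $2/d+\eta/J$. Hence every unit $u\perp W$ satisfies $u^\top\bar Su\le B:=\eta/J+10/d$.

Let $\mu_H$ be the honest sample mean and $\mathcal M$ the malicious set. Then
$$\bar\mu-\mu_H=\frac1n\sum_{i\in\mathcal M}X_i^*-\frac{|\mathcal M|}n\mu_H.$$
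Cauchy–Schwarz bounds its inner product with $u$ by $\sqrt{\eta B}+\eta\sqrt{2B}\le2\sqrt{\eta B}$. The total error is
$$O\Big(\frac J{md}+\frac{\eta^2}J+\frac\eta d+\zeta^2+\frac1n\Big)=O\Big(\frac\eta{\sqrt{md}}\Big).\qquad\square$$

## 4 Tracing Attacks on Robust One-Shot Protocols

All our negative results follow from one theorem.

**Theorem 4.1 (Main Theorem).** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $K,s,t,q$ be integers with*
$$1\le K\le d,\qquad\max\{6k,t/K\}\le s\le t\le n,\qquad q\ge\max\{2,\min(K,k)^2\}.$$
*Put $\sigma=\eta/(k\sqrt q)$ and $M=K/(\sigma\sqrt d)$. Suppose a one-shot protocol with $m\le M^2$ trusted samples has error at most $c_0\sigma^2/K$ under poisoning by $t$ clients. Then a tracing attack with at most $s$ colluders and false-positive probability $e^{-kq}$ traces*
$$\frac1{512}\min\Big\{\frac K\eta,\ \max(M,M^2)\Big\}$$
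*clients. Its tests are circuits of size $\mathrm{poly}(n,d,q)$ with oracle access to $\mathsf{PRE}_i$, $\oplus$ and $\mathsf{POST}$. If $K=1$, all the means $p_i$ are equal.*

For the proof, assume these hypotheses and set
$$h=\frac1{16\sqrt q},\qquad\lambda=\frac\eta{2K},\qquad\rho=\frac{\lambda h}{(1-\lambda)k}.$$
We will use
$$\frac\sigma{32K}\le\rho\le\frac\sigma{16K}\le\frac hK,\qquad\frac{\rho k}h=\frac\lambda{1-\lambda}\le\frac\eta K,\qquad e^{-k}\le\frac1{(nd)^2}.\tag{1}$$
Also, $n\ge6k$ and $d\ge2$ force $n\ge48$.

### 4.1 Building Block: The Score

By Fact A.1, there are distributions $\beta_+,\beta_-$ on $[-1,1]$ such that every polynomial $g$ of degree at most $k$ satisfies
$$g'(0)=\frac k2\big(\mathbb E_+g(b)-\mathbb E_-g(b)\big),\tag{2}$$
where $\mathbb E_\pm$ denotes expectation over $b\sim\beta_\pm$.

For $p\in[-\frac12,\frac12]^d$ define $w=w_p(x)$ by $w_j=x_j/(1+p_jx_j)$. Under $x\sim\mathbf D_p$, these coordinates are independent, have mean zero and satisfy $|w_j|\le2$. We identify a function $T:\{\pm1\}^d\to[-1,1]$ with its multilinear extension. Its *score* at $x$ is
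$$\mathsf{Sc}_p[T](x)=\langle\nabla T(0),w\rangle-\frac k{2h}\big(\mathbb E_+T(hbw)-\mathbb E_-T(hbw)\big).$$
For $v\in\{\pm1\}^d$, define the corresponding signed measure
$$\mathbf R_{p,v}=\frac d{dy}\mathbf D_{p+yv}\Big|_{y=0}-\frac k{2h}\big(\mathbb E_+\mathbf D_{p+hbv}-\mathbb E_-\mathbf D_{p+hbv}\big).$$

**Lemma 4.2 (Properties of the score).** *For all such $p$ and $T$:*

(a) *$\|\nabla T(0)\|_2\le1$ and $|\mathsf{Sc}_p[T](x)-\langle\nabla T(0),w\rangle|\le k/h$.*

(b) *For uniform $v$, $\ \mathbb E_v[T(v)\mathbf R_{p,v}(x)]=\mathbf D_p(x)\,\mathsf{Sc}_p[T](x)$.*

(c) *$\big(\mathbb E_{x\sim\mathbf D_p}|\mathsf{Sc}_p[T](x)|^q\big)^{1/q}\le k\,8^{-k}/(7h)$.*

Appendix D proves this lemma and the next two.

### 4.2 The Path Experiment

Let $\psi$ be the triangle wave of period 4 with $\psi(y)=y$ on $[-1,1]$ and $\psi(y)=2-y$ on $[1,3]$. The experiment is specified by *centers* $a_0,\dots,a_n\in[-\frac18,\frac18]^d$.

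1. Draw $\omega$ uniformly from $[0,4)^d$ and a time $\theta$ uniformly from $[-1,1]$. Coordinatewise, define the position $z(\tau)=\psi(\omega+\tau)$ and the velocity $v(\tau)=\psi'(\omega+\tau)$.
2. Mark each client independently with probability $\lambda$. An unmarked client has *offset* $\rho z(\theta)$.
3. Each marked client independently draws $\tau$ uniformly from $[-1,1]$. It draws $b\sim\beta_-$ if $\tau<\theta$, and $b\sim\beta_+$ otherwise. Its offset is $\rho z(\tau)+hb\,v(\tau)$.
4. Client $i$ draws its input from the product distribution with mean $a_i$ plus its offset. Trusted samples come from $\mathbf D_{a_0+\rho z(\theta)}$.
5. Run the protocol. Let $F$ be $\langle\hat p-a_0-\rho z(0),\,v(0)\rangle/(\rho d)$, clipped to $[-1,1]$.

All means lie in $[-\frac12,\frac12]^d$. At any fixed time, the velocity is uniform on $\{\pm1\}^d$ and independent of the position. Together they determine $\omega$.

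An accurate protocol reveals on which side of zero the time lies.

**Lemma 4.3.** *There are centers for which $\mathbb E[F\operatorname{sign}\theta]\ge1/4$. If $K=1$, they are all zero.*

Fix these centers. Given a time $\theta$, a position $z=z(\theta)$ and the set $\mathcal C$ of marked clients, a *replay at $v$* is the following computation on $\mathsf{VIEW}_{\mathcal C}$:

- Recover the $\omega$ with $z(\theta)=z$ and $v(\theta)=v$.
- Draw new inputs for $\mathcal C$ as in steps 3 and 4.
- Encode them with the strings $(r_i)_{i\in\mathcal C}$ and combine them with the honest aggregate.
- Run $\mathsf{POST}$ and return $F$.

Let $T(v)\in[-1,1]$ be the expected result. The function $T$ is determined by the view.

**Lemma 4.4 (Fingerprinting).** *There are $\theta$, $z$ and a set $\mathcal C$ with $|\mathcal C|\le s$ such that the following holds for $p_i=a_i+\rho z$. When inputs and trusted samples are drawn as in Definition 2.4,*
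$$\mathbb E\sum_{i\notin\mathcal C}\mathsf{Sc}_{p_i}[T](x_i)\ge\frac1{4\rho}.$$

### 4.3 Proof of the Main Theorem

Take $\mathcal C$ and $p_0,\dots,p_n$ from Lemma 4.4, and put $\gamma=1/(24n\rho)$. The test $\mathcal T_i(\mathsf{VIEW}_{\mathcal C},x)$ estimates $\mathsf{Sc}_{p_i}[T](x)$ to within $\gamma$, with failure probability at most $e^{-kq}/2$. It accepts if the estimate exceeds $2\gamma$.

**Efficiency.** For uniform $v$ we have $\langle\nabla T(0),w\rangle=\mathbb E_v[T(v)\langle v,w\rangle]$. We also have $T(hbw)=\mathbb E_{v\sim\mathbf D_{hbw}}T(v)$. Three replays therefore give an unbiased estimate of the score. By (1), its magnitude is at most $2d+k/h\le72nd\gamma$, so $O(n^2d^2kq)$ replays suffice by Hoeffding's inequality. The centers, $\theta$, $z$ and $\beta_\pm$ are hard-wired. Computing with polynomially many bits of precision adds bias below $\gamma/2$.

**False positives.** A fresh sample is independent of $T$. By Lemma 4.2(c), Markov's inequality and (1),
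$$\mathbb P\big[|\mathsf{Sc}_{p_i}[T](x_i')|>\gamma\big]\le\Big(\frac{k\,8^{-k}}{7h\gamma}\Big)^q\le(4ne^{-2k})^q\le\frac{e^{-kq}}2.$$
Adding the estimation failure probability gives $e^{-kq}$.

**Number of traced clients.** Let $A=\{i\notin\mathcal C:\mathsf{Sc}_{p_i}[T](x_i)>3\gamma\}$ and $L=\mathbb E|A|$. The attack traces at least $L/2$ clients. Clients outside $A$ contribute at most $3n\gamma=1/(8\rho)$ to the total score. Write $w_i=w_{p_i}(x_i)$. Since $T$ is the same for all clients, Lemmas 4.4 and 4.2(a) give
$$\frac1{8\rho}\le\mathbb E\Big\|\sum_{i\in A}w_i\Big\|_2+\frac khL.\tag{3}$$

For a fixed set $S$ of size $j$ and a unit vector $u$, Hoeffding's inequality gives $\mathbb P[\langle u,\sum_{i\in S}w_i\rangle>y]\le e^{-y^2/(8j)}$. Take $y^2=8j(2d+3jk)$ and a union bound over all $S$ and a $1/2$-net. Except with probability $e^{-k}$, every $S$ satisfies
$$\Big\|\sum_{i\in S}w_i\Big\|_2\le8\sqrt{|S|d}+10|S|\sqrt k.$$
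The exceptional event contributes at most $2n\sqrt d\,e^{-k}\le1/(16\rho)$ to (3). Also $10\sqrt k\le k/h$, and $\mathbb E\sqrt{|A|}\le\min(L,\sqrt L)$ because $|A|$ is an integer. Therefore
$$\frac1{16\rho}\le8\sqrt d\,\min(L,\sqrt L)+\frac{2k}hL.$$
One of the two terms is at least $1/(32\rho)$. By (1), either $\min(L,\sqrt L)\ge M/16$ or $L\ge K/(64\eta)$. In both cases $L/2$ is at least the claimed bound. □

## 5 Lower Bounds for One-Shot DP DME

**Lemma 5.1.** *Suppose the hypotheses of Theorem 4.1 hold, $kq\ge\varepsilon+2k$ and $\delta\le2^{-10}/(n\sqrt d)$. Then the protocol is not $(\varepsilon,\delta)$-DP against $s$ colluders. The violation is witnessed by one of the theorem's tests with its candidate input hard-wired.*

*Proof.* Since $K/\eta\ge1$ and $M\ge1/\sqrt d$, the attack traces at least $1/(512\sqrt d)$ clients. Suppose all its tests satisfy the DP inequality. Fix all samples and hard-wire $x_i$ in $\mathcal T_i$. Compare the execution with the one in which client $i$ holds $x_i'$. In the latter, $x_i$ is a fresh sample, so averaging gives
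$$\mathbb P[\mathcal T_i(\mathsf{VIEW}_{\mathcal C},x_i)=1]\le e^{\varepsilon-kq}+\delta.$$
The attack then traces at most $n(e^{-2k}+\delta)<1/(512\sqrt d)$ clients, a contradiction. □

*Proof of Theorem 1.1.* Take $K=1$, $s=t$ and $q=2+\lceil\varepsilon/k\rceil$. By Lemma 5.1, the error exceeds $c_0\eta^2/(k^2q)$. Finally, $k^2q\le3k(k+\varepsilon)$. □

*Proof of Theorem 1.3.* Take $c=c_0$, $q=k^2$, $K=\lfloor c_0\eta^2/(k^4\nu)\rfloor$ and $s=\max\{6k,\lceil t/K\rceil\}$. The range of $\nu$ ensures $1\le K\le d$, and $\nu\le c_0\sigma^2/K$. Apply Theorem 4.1, noting that $K/\eta=\Theta(\eta/(k^4\nu))$ and $M^2=\Theta(\eta^2/(k^4\nu^2d))$. □

*Proof of Theorem 1.4(1).* Take $q=k^2$, so that $\sigma=\eta/k^2$, and $K=\lceil\max\{t/s,\sigma\sqrt{md}\}\rceil$. Then $K\le d$, $s\ge t/K$ and $m\le M^2$. By Lemma 5.1, the error exceeds
$$\frac{c_0\sigma^2}K\ge\frac{c_0}2\min\Big\{\frac{\sigma^2s}t,\ \frac\sigma{\sqrt{md}}\Big\}.\qquad\square$$

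## A Preliminaries

**Fact A.1 (M. Riesz's interpolation formula [31]).** *Let $\phi_j=(2j-1)\pi/(2k)$. Every trigonometric polynomial $U$ of degree at most $k$ satisfies*
$$U'(0)=\sum_{j=1}^{2k}\frac{(-1)^{j-1}\,U(\phi_j)}{4k\sin^2(\phi_j/2)}.$$

Taking $U=1$ and $U=\sin k\phi$ shows that the positive and negative coefficients each have total mass $k/2$. Normalize them and place them on the points $\sin\phi_j$ to obtain $\beta_+$ and $\beta_-$. Taking $U(\phi)=g(\sin\phi)$ gives (2).

**Fact A.2 (Hypercontractivity [24, Chapter 9]).** *If $f$ is multilinear of degree at most $r$ and $q\ge2$, then $\|f\|_q\le(q-1)^{r/2}\|f\|_2$ under the uniform distribution on $\{\pm1\}^d$.*

**Fact A.3 ([27, Chapter 4]).** *A $K\times d$ matrix $U$ of independent uniform signs, with $K\le d$, satisfies $\mathbb E\|U\|_{\rm op}^2\le C_0d$ for an absolute constant $C_0$.*

**Fact A.4 (Chernoff).** *A binomial variable with mean at most $y/2$ exceeds $y$ with probability at most $e^{-y/6}$.*

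**Fact A.5 (Gaussian mechanism [16]).** *For $\varepsilon,\delta\in(0,1)$, adding independent Gaussian noise of variance at least $2\Delta^2\ln(1.25/\delta)/\varepsilon^2$ to each coordinate of a function with $\ell_2$-sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP.*

## B Related Work

**Privacy with Malicious Clients.** Lower bounds combining privacy and robustness are known when each message is private by itself [1, 10, 22], and for additive shuffle protocols [2]. Those hypotheses fail for general one-shot protocols. Lower bounds for collusion-resistant shuffling have been obtained by reduction to pan-privacy [3, 11], a model that permits adaptive processing. Our argument uses non-interactivity directly.

In the central model, robust estimators can be converted into private ones [20]. Theorem 1.3 shows that sufficiently strong robustness rules out privacy in the one-shot setting with collusion.

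**Robust Aggregation.** Zhu et al. [30] combine robust estimators with secure sums over buckets of clients, assuming no collusion with the server. Yu et al. [28] quantify the leakage of particular nonlinear rules, such as the trimmed mean. Our attack assumes only an accuracy guarantee.

**Sources of the Techniques.** The closest technical predecessor is the lower bound of Dagan and Feldman [13] for non-interactive local learning. It matches moments of mixtures of product distributions on the cube. Moment matching for robust estimation appears in [15]. Deriving a tracing attack from accuracy follows the fingerprinting method [7, 17]. The path with independent position and velocity is modelled on the Maurey–Pisier argument [25].

Noisy sums of Fourier features appear in private compressive learning [9]. Treating a high-variance subspace separately goes back to [21], and [29] estimates the mean on that subspace from clean data.

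## C Proofs for the Wrapped Protocols

*Proof of Lemma 3.1.* Project onto the span of the finitely many vectors $\Phi(x)$, so that the space is $\mathbb R^D$. Let $\varsigma^2=16\ln(5/\delta)/(n\varepsilon^2)$. Choose a grid width $\alpha$ so small that $R\alpha\sqrt D\le\zeta/2$ and $n\alpha\sqrt D/\varsigma\le\delta/16$.

Call a grid point $Y$ *valid for $x$* if $\|Y\|_\infty\le B$ and $|\langle g_f,Y\rangle-f(x)|\le\zeta$ for all $f$. The predicate accepts $Y$ if it is valid for some input. Grid coordinates are encoded as signed integers in a prime field of size above $2nB/\alpha$, so sums do not wrap around.

A client rounds $\Phi(x)+\mathbf N(0,\varsigma^2I)$ to the grid. It sends the result if it is valid for $x$, and otherwise sends the rounding of $\Phi(x)$. The output party sets $\hat f=\langle g_f,Y_{\rm agg}\rangle/n$, where $Y_{\rm agg}$ is the certified sum. Accuracy follows from the definition of validity.

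For privacy, take $B$ and the constant in $\zeta$ large enough. Gaussian tails and a union bound show that some honest client uses the fallback with probability at most $\delta/16$.

Let $U_1,U_2,\dots$ be the honest clients' noisy vectors before rounding. Then
$$\sum_i\mathsf{round}(U_i)=\mathsf{round}\Big(U_1+\sum_{i>1}\mathsf{round}(U_i)\Big).$$
Given $U_2,U_3,\dots$, the argument on the right is a shift of the Gaussian $\sum_iU_i$ by at most $n\alpha\sqrt D$. This shift costs at most $\delta/16$ in total variation. The honest aggregate is thus within $\delta/8$ of $\mathsf{round}(\sum_iU_i)$.

With at least $n/2$ honest clients, the latter is $(\varepsilon,\delta/4)$-DP by Fact A.5. Finally, $\delta/4+(1+e^\varepsilon)\delta/8\le\delta$. □

*Proof of Lemma 3.2.* Each function has an expansion $\sum_r\chi_rj^r\langle u,X\rangle^r/r!$ with $\chi_r\in\{0,\pm1\}$. Take
$$\Phi(x)=e^{-\kappa/2}\bigoplus_{r\ge0}\sqrt{\frac{\kappa^r}{r!}}\,X^{\otimes r},\qquad g_f=e^{\kappa/2}\bigoplus_{r\ge0}\frac{\chi_rj^r}{\sqrt{\kappa^rr!}}\,u^{\otimes r}.$$
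Then $\|\Phi(x)\|=1$ and $\|g_f\|\le e^\kappa$.

For the second claim, let $\Delta=\|p-p'\|_2/\sqrt d\le2$. Choose $u$ in the net with $\langle u,p-p'\rangle\ge\frac78\|p-p'\|_2$. Let $j\le\kappa$ be the largest integer with $j\Delta\le2$, so that $j\Delta\ge\min\{1,\kappa\Delta\}$. For $\xi=ju/\sqrt d$ we have $\|\xi\|_2\le1/2$ and
$$\varphi(p):=\mathbb E_{\mathbf D_p}e^{\mathrm i\langle\xi,x\rangle}=\prod_l(\cos\xi_l+\mathrm ip_l\sin\xi_l).$$
Its modulus is at least $\prod_l\cos\xi_l\ge7/8$, and its argument is $\sum_l\arctan(p_l\tan\xi_l)$.

The derivative of the argument in $p_l$ lies between $\sin\xi_l\cos\xi_l$ and $\tan\xi_l$, hence within $|\xi_l|/4$ of $\xi_l$. The difference $\vartheta$ of the arguments at $p$ and $p'$ therefore lies in $[\frac58j\Delta,\frac54j\Delta]\subseteq[0,\pi]$. It follows that
$$|\varphi(p)-\varphi(p')|\ge\tfrac74\sin(\vartheta/2)\ge\frac{7\vartheta}{4\pi}\ge\frac{j\Delta}3.$$
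Either the real parts or the imaginary parts differ by at least $j\Delta/6$. □

## D Proofs for the Tracing Attack

*Proof of Lemma 4.2.* Part (a) follows from Parseval's identity and from $|T|\le1$ on $[-1,1]^d$.

For (b), note that $\mathbf D_{p+yv}(x)=\mathbf D_p(x)\prod_j(1+yv_jw_j)$. Hence
$$\mathbb E_v[T(v)\mathbf D_{p+yv}(x)]=\mathbf D_p(x)\,T(yw).\tag{4}$$
Apply (4) at $y=hb$, and its derivative at $y=0$.

For (c), write $T=\sum_rT_r$ in homogeneous parts. By (2), applied to $b\mapsto T_r(hbw)$, the parts with $r\le k$ contribute zero to the score. So
$$|\mathsf{Sc}_p[T](x)|\le\frac kh\sum_{r>k}h^r|T_r(w)|.$$
Given $w$, draw $u\sim\mathbf D_{w/2}$. Then $u$ is uniform, and $T_r(w)=2^r\mathbb E[T_r(u)\mid w]$. Jensen's inequality and Fact A.2 give $\|T_r(w)\|_q\le(2\sqrt q)^r$. Since $2h\sqrt q=1/8$, summing over $r>k$ proves (c). □

*Proof of Lemma 4.3.* Run $K$ independent copies of steps 1–3, with times $\theta_l$, positions $z_l$ and velocities $v_l$. Let $r=\min(K,k)$. A client with at most $r$ marks uses the sum of its $K$ offsets as its mean. Any other client uses mean zero. All these means have coordinates of magnitude at most $K\rho+rh\le2rh\le1/8$, because $q\ge r^2$.

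Unmarked clients have mean $p=\rho\sum_lz_l(\theta_l)$. Draw the trusted samples from $\mathbf D_p$ and run the protocol.

Let $\mathcal E$ be the event that at most $t$ clients have a mark. Each client has a mark with probability at most $K\lambda=\eta/2$, so $\mathbb P[\mathcal E^c]\le e^{-t/6}\le e^{-k}$. Conditioned on the paths, the times and any pattern of marks in $\mathcal E$, the execution is a poisoning attack on $\mathbf D_p$. Its conditional error is at most $\nu=c_0\sigma^2/K$.

The vectors $v_l(0)$ are independent and uniform. By symmetry among the copies and Fact A.3,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\langle\hat p-p,v_1(0)\rangle^2\big]=\frac1K\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_l\langle\hat p-p,v_l(0)\rangle^2\Big]\le\frac{C_0\nu d^2}K.\tag{5}$$

Define $F$ as in step 5, using the first copy and $a_0=\rho\sum_{l\ge2}z_l(\theta_l)$. If $\hat p$ were exact, $F$ would equal
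$$F^*=\langle z_1(\theta_1)-z_1(0),v_1(0)\rangle/d\in[-1,1].$$
For $|\tau|\le1$, a coordinate of the velocity differs at times $0$ and $\tau$ with probability $|\tau|/2$. Thus $\mathbb E[F^*\mid\theta_1]=\int_0^{\theta_1}(1-|\tau|)\,d\tau$, and $\mathbb E[F^*\operatorname{sign}\theta_1]=1/3$. Clipping cannot increase the distance to $F^*$, so (5) and (1) give
$$\mathbb E|F-F^*|\le\frac{\sqrt{C_0\nu/K}}\rho+2e^{-k}\le32\sqrt{C_0c_0}+2e^{-k}.$$

Let $\mathcal G$ be the event that every client has fewer than $r$ marks in copies $2,\dots,K$. It is certain if $r=K$. Otherwise it fails with probability at most $n(K\lambda)^k/k!\le ne^{-k}$. For small enough $c_0$,
$$\mathbb E[\mathbf 1_{\mathcal G}F\operatorname{sign}\theta_1]\ge\tfrac13-32\sqrt{C_0c_0}-(n+2)e^{-k}\ge\tfrac14.$$
Fix an outcome of copies $2,\dots,K$ in $\mathcal G$ whose conditional expectation is at least $1/4$. Let $a_i$ be the sum of client $i$'s offsets in those copies. No client can now exceed $r$ marks, so the remaining experiment is exactly the path experiment with these centers. □

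*Proof of Lemma 4.4.* Let $G(\theta)=\mathbb E[F\mid\theta]$. Given $\omega$ and $\theta$, the inputs are independent, and client $i$ has law
$$\begin{aligned}\mathbf Q_i=(1-\lambda)\mathbf D_{a_i+\rho z(\theta)}&+\frac\lambda2\int_{-1}^\theta\mathbb E_-\mathbf D_{a_i+\rho z(\tau)+hbv(\tau)}\,d\tau\\&+\frac\lambda2\int_\theta^1\mathbb E_+\mathbf D_{a_i+\rho z(\tau)+hbv(\tau)}\,d\tau.\end{aligned}$$
This law is Lipschitz in $\theta$, uniformly in $\omega$. At each $\theta\in(-1,1)$ it is differentiable for almost every $\omega$. Since $\lambda=(1-\lambda)\rho k/h$,
$$\partial_\theta\mathbf Q_i=(1-\lambda)\rho\,\mathbf R_{p_i,v},\qquad p_i=a_i+\rho z(\theta),\quad v=v(\theta).\tag{6}$$
The formula for $F$ does not involve $\theta$. By dominated convergence, $G$ is differentiable, and $G'$ is obtained by differentiating the laws of the inputs and trusted samples.

Lemma 4.3 says that $\frac12\int_0^1(G(\theta)-G(-\theta))\,d\theta\ge\frac14$. Hence $G'(\theta)\ge1/2$ for some $\theta$. Fix that time. By averaging, fix also a position $z=z(\theta)\in(-1,1)^d$ for which the derivative, averaged over the uniform velocity $v$, is at least $1/2$.

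Let $\mathcal C$ be the random set of marked clients, and let $Z_1,\dots,Z_m$ be the trusted samples. Given $\theta$ and $z$, the joint law of $\mathcal C$, the unmarked inputs, the trusted samples and the setup does not depend on $v$. Conditioned on all of these and on $v$, the expectation of $F$ is $T(v)$.

Now apply the product rule. The variable $F$ depends on client $i$'s mark only through its input. We may therefore compute $\mathbb E[F\mid v,x_i=x]$ with $i$ unmarked. By (6) and Lemma 4.2(b), client $i$ contributes
$$(1-\lambda)\rho\,\mathbb E\big[\mathsf{Sc}_{p_i}[T](x_i)\mid i\notin\mathcal C\big]=\rho\,\mathbb E\big[\mathbf 1_{i\notin\mathcal C}\,\mathsf{Sc}_{p_i}[T](x_i)\big].$$
By the derivative of (4), sample $Z_l$ contributes $\rho\,\mathbb E\langle\nabla T(0),w_{p_0}(Z_l)\rangle$. Consequently,
$$\frac12\le\rho\,\mathbb E\sum_{i\notin\mathcal C}\mathsf{Sc}_{p_i}[T](x_i)+\rho\,\mathbb E\Big\|\sum_{l=1}^mw_{p_0}(Z_l)\Big\|_2.$$
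The last term is at most $2\rho\sqrt{md}\le1/8$, by (1) and $m\le M^2$.

The expected size of $\mathcal C$ is $t/(2K)\le s/2$, so $\mathbb P[|\mathcal C|>s]\le e^{-k}$. Lemma 4.2(a) and (1) give $\rho\,|\mathsf{Sc}_{p_i}[T]|\le3\sqrt d$. Coalitions larger than $s$ therefore contribute at most $3n\sqrt d\,e^{-k}\le1/8$. The remaining coalitions contribute at least $1/4$, and one of them satisfies the lemma. □
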